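\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\es}{\widehat{\varepsilon}_{N,t}}
\newcommand{\et}{\widehat{\varepsilon}_{N,x}}
\newcommand{\Var}{\operatorname{Var}}

\title{Exact Error Probabilities and Optimal Exponents for Variation Estimators in the Stochastic Allen--Cahn Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The diffusivity of the stochastic Allen--Cahn equation can be estimated from $N$ increments by the spatial quadratic variation or by the temporal quartic variation. Chony Acosta, Olivera and Tudor gave $L^p$ error bounds of order $N^{-1/2+\delta}$ for both estimators. We find the exact asymptotics of all $L^p$ errors, and of the error probabilities at every scale between $N^{-1/2}$ and $1$.

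For the spatial estimator we obtain the error probabilities with relative error $O(N^{-1/2})$. For the temporal estimator we obtain their logarithmic asymptotics with exact constants. Overestimation has speed $N$, whereas underestimation has speed $\sqrt N$ and ceases to be Gaussian at errors of order $N^{-1/3}$. We also determine the best error exponent of any consistent estimator for each sampling scheme. The spatial estimator attains it. The quartic estimator does not, and we construct one that does.
\end{abstract}

\section{Introduction}

We are concerned with the accuracy with which the diffusivity $\eps>0$ of the stochastic Allen--Cahn equation
\begin{equation}\label{ac}
\frac{\partial u}{\partial t}=\eps\frac{\partial^2u}{\partial x^2}+u-u^3+\dot W,\qquad (t,x)\in[0,T]\times\T,
\end{equation}
can be recovered from one discretely sampled trajectory. Here $\T=\R/\mathbb Z$, $\dot W$ is a space--time white noise, and the initial condition $u_0$ is any continuous function. The equation describes a two-phase medium subject to thermal noise, with interfaces of width about $\sqrt\eps$; see \cite{Ber}.

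\medskip

Estimation through exact variations goes back to \cite{PT,Sw}. Central limit theorems for linear equations are proved in \cite{BT,Chong,CH}. For semilinear equations, asymptotic normality is obtained in \cite{CKP,HT} for spatial power variations and for realized quadratic variations. The quartic variation is treated in \cite{CNT}, for Lipschitz drift and with a Wasserstein bound. For \eqref{ac} with $u_0=0$, Chony Acosta, Olivera and Tudor \cite{COT} consider an estimator $\es$ built on the quadratic variation in space and an estimator $\et$ built on the quartic variation in time. Their main results, Theorems 4.6 and 4.10, state strong consistency and the bound $\E|\widehat\eps-\eps|^p\le CN^{-p(1/2-\delta)}$ for every $\delta>0$.

\medskip

These results describe typical errors. They do not determine the probability of an error much larger than $N^{-1/2}$. Such probabilities have been computed for Gaussian quadratic forms \cite{BGL}, for the realized variance of diffusions \cite{DGW}, and for likelihood ratios of Fourier modes of linear SPDEs \cite{CX}. For sums of independent variables with stretched exponential tails, the passage from Gaussian deviations to a single large summand is due to Nagaev \cite{Nag}; see also \cite{BKLP}. Its analogue for powers of stationary Gaussian processes has been studied in the physics literature \cite{Mee,Smi,Anom}. We know of no corresponding result for the variations of a nonlinear SPDE.

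\medskip

Our purpose is to supply these results for \eqref{ac}. For both estimators we replace the bound of \cite{COT} by the exact limit of $N^{p/2}\E|\widehat\eps-\eps|^p$. For the spatial estimator, Theorem~\ref{thm:space} gives the tail probabilities with relative error $O(N^{-1/2})$. For example, if the sampling window is shorter than $\T$ and $a>1$, then
\[
\PP(\es\le\eps/a)\sim\frac{\Psi(a)}{(a-1)\sqrt{\pi N}}\,e^{-N(a-1-\log a)/2},
\]
and the reaction term enters only through the positive function $\Psi$. For the temporal estimator, Theorem~\ref{thm:time} shows that for $N^{-1/2}\ll r=O(1)$
\[
-\log\PP\Bigl(\et\le\frac{\eps}{1+r}\Bigr)\sim\min_{0\le s\le r}\Bigl\{\frac{N(r-s)^2}{2\sigma^2}+\frac{\sqrt{3Ns}}{2\kappa}\Bigr\},
\]
with universal constants $\sigma$ and $\kappa$. It also determines the opposite tail, which has speed $N$. Theorem~\ref{thm:opt} gives the best exponent that a consistent estimator can have in each scheme, together with an estimator that attains it.

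\medskip

The argument of \cite{COT} rests on moment bounds for the increments of the nonlinear part of $u$, which give no control on exponentially small events. We compare laws instead. In space, the law of $u(t,\cdot)$ has a bounded Lipschitz density with respect to a Brownian loop measure. In time, the Girsanov density of $u$ with respect to the linear solution has moments of all orders, in spite of the cubic drift.

\medskip

Section~2 fixes notation and lists the results that we quote. Section~3 contains the two comparisons, in space (Subsection~3.1) and in time (Subsection~3.2). The estimators are studied in Section~4. Two Gaussian lemmas are proved in the Appendix.

\section{Preliminaries}

Let $f(z)=z-z^3$, let $p_t(x)=(4\pi t)^{-1/2}\sum_{k\in\mathbb Z}e^{-(x-k)^2/4t}$, and put
\begin{align*}
X(t,x)&=\int_0^t\!\int_\T p_{\eps(t-s)}(x-y)\,W(ds,dy),\\
\mathcal Gh(t,x)&=\int_0^t\!\int_\T p_{\eps(t-s)}(x-y)h(s,y)\,dy\,ds.
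\end{align*}
The mild solution of \eqref{ac} satisfies $u=p_{\eps t}*u_0+X+\mathcal Gf(u)$. We write $\|\cdot\|_q$ for the $L^q$ norm on $\T$ or on $[0,T]\times\T$, $|\cdot|_q$ for the $\ell^q$ norm, and $|\cdot|=|\cdot|_2$. Constants $c,C>0$ may depend on $\eps$, $u_0$, $T$ and the sampling window, but not on $N$. The notation $a_N\sim b_N$ means $a_N/b_N\to1$.

We use two standard properties of the equation.
\begin{itemize}
\item \emph{Well-posedness} \cite[Chapter 6]{Cer}. Let $g(t,x,z)$ be a cubic polynomial in $z$ with continuous coefficients and a negative constant leading coefficient. For every continuous function $\mathsf x$, the equation $w=\mathsf x+\mathcal Gg(w)$ has a unique continuous solution. In particular \eqref{ac} defines a Markov semigroup $(\mathsf P_s)$ on $C(\T)$.
\item \emph{Reversibility} \cite{Fun,Zab}, \cite[Chapter 2]{Ber}. Let $\mu_\eps$ be the distribution of $c+\beta/\sqrt{2\eps}$, where $\beta$ is a standard Brownian bridge on $[0,1]$ and $c$ is distributed according to Lebesgue measure. Then $\mathsf P_s$ is symmetric with respect to the probability measure
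\[
\nu(d\phi)=c_\eps\,\omega(\phi)\,\mu_\eps(d\phi),\qquad \omega(\phi)=\exp\int_\T\bigl(\phi^2-\tfrac12\phi^4\bigr)dx .
\]
\end{itemize}

Let $\gamma_n$ be the standard Gaussian measure on $\R^n$, let $Z$ have law $\gamma_n$, and let $H(\cdot|\cdot)$ denote relative entropy. In addition to the Gaussian Poincar\'e inequality and hypercontractivity, we need the following results. In the first and the last, $\gamma$ is a centered Gaussian measure on a separable Banach space.
\begin{itemize}
\item[(G1)] (Borell \cite{Bor}.) If $A$ is closed, $\gamma(A)\ge1/2$, and $\mathcal K$ is the Cameron--Martin unit ball, then $\gamma(A+r\mathcal K)\ge1-e^{-r^2/2}$. Thus an $\ell$-Lipschitz function of $Z$ exceeds its median by $r$ or more with probability at most $e^{-r^2/2\ell^2}$.
\item[(G2)] (Talagrand \cite{Tal}.) For any probability measure $Q$ on $\R^n$, there is a coupling of $Z$ with a vector $Z'$ of law $Q$ such that $\E|Z-Z'|^2\le2H(Q|\gamma_n)$.
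\item[(G3)] (Caffarelli \cite{Caf}.) If $Q$ has density $e^{-U}$ and $U(z)-\alpha|z|^2/2$ is convex for some $\alpha>0$, then $Q$ is the image of $\gamma_n$ under an $\alpha^{-1/2}$-Lipschitz map.
\item[(G4)] (Royen \cite{Roy}; see \cite{LM}.) For closed symmetric convex sets, $\gamma(A\cap A')\ge\gamma(A)\gamma(A')$.
\end{itemize}

\begin{remark}
Two well-known inequalities will be used with these. If $\Phi$ is convex and $C^1$, with polynomial growth, then for $z>0$
\begin{equation}\label{convex}
\PP\bigl(\Phi(Z)\le\E\Phi(Z)-z\bigr)\le\exp\Bigl(-\frac{z^2}{2\E|\nabla\Phi(Z)|^2}\Bigr).
\end{equation}
To see this, apply (G2) to the law of $Z$ conditioned on the event, and note that $z\le\E[\Phi(Z)-\Phi(Z')]\le\E\langle\nabla\Phi(Z),Z-Z'\rangle$. Next, for any probability measure $Q$ and event $E$,
\begin{equation}\label{entropy}
-\log\PP(E)\le\frac{H(Q|\PP)+\log2}{Q(E)} .
\end{equation}
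\end{remark}

\section{Analysis of the nonlinear drift}

This section measures the effect of the reaction term on the law of the solution, first at a fixed time and then on a time interval.

\subsection{Spatial comparison}

The next lemma and its use to bound densities follow the coupling method of Wang \cite{Wan} and of Da Prato, R\"ockner and Wang \cite{DRW}. We include the proofs in the form that we need.

\begin{lemma}\label{lem:harnack}
For every $s>0$ there is $C_s$ such that, for all bounded measurable $g$ and all $\phi,\psi\in C(\T)$,
\[
(\mathsf P_sg(\phi))^2\le C_s\,\mathsf P_s(g^2)(\psi),\qquad
|\mathsf P_sg(\phi)-\mathsf P_sg(\psi)|\le C_s\sup|g|\,\|\phi-\psi\|_2 .
\]
\end{lemma}

\begin{proof}
Let $u^\psi$ be the solution started at $\psi$. On $[0,s)$, let $w$ solve \eqref{ac} with the same noise, with initial value $\phi$, and with the additional drift $h(r)=-(w(r)-u^\psi(r))/(s-r)$. The difference $d=w-u^\psi$ satisfies
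\[
\tfrac12\partial_r\|d\|_2^2\le\bigl(1-(s-r)^{-1}\bigr)\|d\|_2^2 .
\]
Hence $\|d(r)\|_2\le e^r(1-r/s)\|\phi-\psi\|_2$. So $d(r)\to0$ as $r\uparrow s$, and $\int_0^s\|h(r)\|_2^2dr\le\ell:=e^{2s}\|\phi-\psi\|_2^2/s$. By Girsanov's theorem, $\mathsf P_sg(\phi)=\E[\mathcal E\,g(u^\psi(s))]$ for a probability density $\mathcal E$ with $\E\mathcal E^2\le e^\ell$. Since $\E|\mathcal E-1|\le\min(2,\sqrt{e^\ell-1})$, the second inequality follows. The Cauchy--Schwarz inequality gives the first one with constant $e^\ell$.

To remove the dependence on $\phi,\psi$, let $n(r)=\|u^\phi(r)-u^\psi(r)\|_2^2$. From $(a^3-b^3)(a-b)\ge(a-b)^4/4$ we get $n'\le2n-n^2/2$. Thus $n(r)\le4/(1-e^{-2r})$ whatever the initial values. Applying the first step over time $s/2$ gives
\[
\bigl(\mathsf P_{s/2}g(u^\phi(s/2))\bigr)^2\le C_s\,\mathsf P_{s/2}(g^2)(u^\psi(s/2)).
\]
Take expectations and use Jensen's inequality.
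\end{proof}

\begin{proposition}\label{prop:density}
For $t>0$, the law of $u(t,\cdot)$ has a density $k$ with respect to $\nu$ such that $c\le k\le C$ and $|k(\phi)-k(\psi)|\le C\|\phi-\psi\|_2$.
\end{proposition}

\begin{proof}
Let $s=t/3$. Integrating the first inequality of Lemma~\ref{lem:harnack} against $\nu(d\psi)$ gives $\sup|\mathsf P_sg|\le C_s^{1/2}\|g\|_{L^2(\nu)}$. By monotone convergence this extends to all $g\ge0$. Therefore $u(s,\cdot)$ has a density $k_1$ with $\|k_1\|_{L^2(\nu)}\le C_s^{1/2}$. By reversibility, $u(2s,\cdot)$ has density $k_2=\mathsf P_sk_1\le C_s$, and $u(t,\cdot)$ has density $k=\mathsf P_sk_2\le C_s$. The lemma shows that $k$ is Lipschitz. As $\int k\,d\nu=1$, it also gives, for every $\psi$,
\[
1\le\sup k^2\le C_s\mathsf P_s(k_2^2)(\psi)\le C_s^2k(\psi).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:bridge}
The law of $\sqrt{2\eps}\,(u(t,\cdot)-u(t,0))$ has a density $G$ with respect to the Brownian bridge that is strictly positive, bounded, and Lipschitz for $\|\cdot\|_4$.
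\end{corollary}

\begin{proof}
The density is $G(\beta)=c_\eps\int_\R(k\omega)(c+\beta/\sqrt{2\eps})\,dc$. It is unchanged if a constant is added to $\beta$, so it suffices to consider functions of mean zero. Both $\omega(\phi)$ and the norm of its derivative on $L^4(\T)$ are at most
\[
C(1+\|\phi\|_4^3)\,\omega(\phi)\le Ce^{-\|\phi\|_4^4/4}\le Ce^{-(\int\phi)^4/4}.
\]
Hence the integrand and its Lipschitz constant in $\beta$ are at most $Ce^{-c^4/4}$, which is integrable.
\end{proof}

\subsection{Temporal comparison}

Fix $A_1\in(0,T)$ and a $C^1$ function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[A_1,T]$. The field $\tilde u=u-\chi(t)\,p_{\eps t}*u_0$ equals $u$ for $t\ge A_1$. It solves $\tilde u=X+\mathcal G\tilde f(\tilde u)$, where
\[
\tilde f(t,x,z)=f\bigl(z+\chi(t)\,p_{\eps t}*u_0(x)\bigr)-\chi'(t)\,p_{\eps t}*u_0(x).
\]
This is a cubic polynomial in $z$ with continuous coefficients and leading term $-z^3$. For $q\in\R$ put
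\[
D_q=\exp\Bigl(q\int_0^T\!\!\int_\T\tilde f(X)\,dW-\frac{q^2}2\|\tilde f(X)\|_2^2\Bigr),\qquad D=D_1 .
\]
Novikov's condition is not available, since $\|\tilde f(X)\|_2^2$ has degree six in $X$. We combine the sign of the cubic term with Borell's inequality, the latter being used as in the generalized Fernique theorem of \cite{FO}.

\begin{proposition}\label{prop:girsanov}
The law of $X$ under $D\,d\PP$ is the law of $\tilde u$, and $\E D^q<\infty$ for every $q\ge1$.
\end{proposition}

\begin{proof}
Fix $q\ge1$ and let $w[\mathsf x]$ solve $w=\mathsf x+q\,\mathcal G\tilde f(w)$. Apply Girsanov's theorem up to the first time at which $\sup_x|X(t,x)|=n$. By uniqueness, for measurable $\Phi\ge0$,
\[
\E\bigl[D_q\Phi(X);\|X\|_\infty<n\bigr]=\E\bigl[\Phi(w[X]);\|w[X]\|_\infty<n\bigr].
\]
Letting $n\to\infty$ gives $\E[D_q\Phi(X)]=\E\Phi(w[X])$. For $q=1$ this is the first claim. In general it yields
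\begin{equation}\label{Dq}
\E D^q=\E\exp\Bigl(\frac{q(q-1)}2\|\tilde f(w[X])\|_2^2\Bigr).
\end{equation}

Choose $K$ with $\PP(\|X\|_\infty\le K)\ge1/2$. Let $\|\mathsf x\|_\infty\le K$, $h\in L^2([0,T]\times\T)$, $w=w[\mathsf x+\mathcal Gh]$ and $y=w-\mathsf x$. Then $y=\mathcal G(q\tilde f(w)+h)$ is bounded and belongs to $H^1(0,T;L^2)\cap L^2(0,T;H^2)$. Testing its equation with $y^3$ gives
\[
0\le\tfrac14\|y(T)\|_4^4+3\eps\|y\,\partial_xy\|_2^2=\langle q\tilde f(w)+h,\,y^3\rangle .
\]
For $\delta\in(0,1)$ we have $|\tilde f(w)+y^3|\le\delta|y|^3+C_\delta$. It follows that $(1-\delta)\|y^3\|_2\le\|h\|_2/q+C_\delta$, and hence
\[
\|\tilde f(w)\|_2\le\frac{1+\delta}{(1-\delta)q}\,\|h\|_2+C_\delta .
\]
The Cameron--Martin unit ball of $X$ is $\{\mathcal Gh:\|h\|_2\le1\}$. So (G1) gives
\[
\PP\Bigl(\|\tilde f(w[X])\|_2>\frac{(1+\delta)r}{(1-\delta)q}+C_\delta\Bigr)\le e^{-r^2/2},\qquad r>0 .
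\]
For small $\delta$ we have $\frac{q-1}q\bigl(\frac{1+\delta}{1-\delta}\bigr)^2<1$, so \eqref{Dq} is finite.
\end{proof}

\begin{corollary}\label{cor:transfer}
Let $A$ be a Borel set of paths that depends only on times $t\ge A_1$. For all $q>1$ and $K>0$,
\[
c_{q,K}\,\PP(X\in A,\ \|X\|_6\le K)^q\le\PP(u\in A)\le C_q\,\PP(X\in A)^{1/q},
\]
with positive constants that do not depend on $A$.
\end{corollary}

\begin{proof}
We have $\PP(u\in A)=\E[D;X\in A]$, so the upper bound is H\"older's inequality. Let $E=\{X\in A,\|X\|_6\le K\}$ and $s=1/(q-1)$. Then $\PP(E)\le\E[D;E]^{1/q}\,\E[D^{-s};E]^{1-1/q}$. On $E$,
\[
D^{-s}=D_{-s}\exp\bigl(\tfrac12s(s+1)\|\tilde f(X)\|_2^2\bigr)\le C_{q,K}D_{-s}.
\]
Since $\E D_{-s}\le1$, the lower bound follows.
\end{proof}

Because $q$ may be taken arbitrarily close to $1$, logarithmic asymptotics of vanishing probabilities pass from $X$ to $u$, at any speed. The only requirement is that lower bounds be proved on a set $\{\|X\|_6\le K\}$ with $K$ independent of $N$.

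\section{Parameter Estimation}

We treat the two estimators of \cite{COT} in turn, and then compare them with all consistent estimators. The sampling window is $[A_1,A_2]$ and $L=A_2-A_1$. Let $m_p$ be the $p$-th absolute moment of the standard normal law. For $a>0$ put
\[
I(a)=\tfrac12(a-1-\log a),\qquad
\mathcal T_a=\begin{cases}[a,\infty),&a\ge1,\\ (0,a],&a<1.\end{cases}
\]

\subsection{Spatial estimator}

Let $t\in(0,T]$, $0<L\le1$, $N\ge2$ and $x_i=A_1+iL/N$. The estimator is
\[
\es=\frac{L}{2S_{N,t}},\qquad S_{N,t}=\sum_{i=0}^{N-1}\bigl(u(t,x_{i+1})-u(t,x_i)\bigr)^2 .
\]
Put $d_N=N$ if $L<1$ and $d_N=N-1$ if $L=1$. Let $NV_N$ be a chi-square variable with $d_N$ degrees of freedom.

\begin{proposition}[Law of the spatial estimator]\label{prop:chi}
There are continuous functions $\Psi_N,\Psi:[0,\infty)\to(0,C]$ such that
\[
\PP(\eps/\es\in da)=\Psi_N(a)\,\PP(V_N\in da),\qquad |\Psi_N(a)-\Psi(a)|\le\frac{C(1+\sqrt a)}{\sqrt N}.
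\]
Moreover $\Psi(1)=1$ and $|\Psi(a)-\Psi(a')|\le C|\sqrt a-\sqrt{a'}|$.
\end{proposition}

\begin{proof}
After a rotation of $\T$ we may assume $A_1=0$. If $L=1$, let $B$ be a Brownian bridge and let $G_L=G$ be the density of Corollary~\ref{cor:bridge}. If $L<1$, let $B$ be a Brownian motion on $[0,L]$ and put
\[
G_L(b)=(1-L)^{-1/2}\exp\Bigl(-\frac{b(L)^2}{2(1-L)}\Bigr)\,\E G(\bar b).
\]
Here $\bar b=b$ on $[0,L]$, while on $[L,1]$ the function $\bar b$ is $b(L)\frac{1-x}{1-L}$ plus a Brownian bridge over $[L,1]$. In both cases $G_L$ is the density of $\sqrt{2\eps}(u(t,x)-u(t,0))_{x\in[0,L]}$ with respect to the law of $B$. It is positive, bounded, and Lipschitz for the norm $\|b\|_*=\|b\|_{L^4[0,L]}+|b(L)|$.

As a function of $B$, the statistic $\eps/\es$ is $V_N=L^{-1}\sum_i(B(x_{i+1})-B(x_i))^2$. The increments, multiplied by $\sqrt{N/L}$, form a standard Gaussian vector in a Euclidean space of dimension $d_N$. Let $\Pi B$ be the piecewise linear interpolation of $B$ at the points $x_i$. Then $V_N$, $\Pi B/\sqrt{V_N}$ and $B-\Pi B$ are independent. Conditioning on $V_N$ proves the first formula, with $\Psi_N$ as follows; we define $\Psi$ at the same time:
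\begin{equation}\label{Psi}
\Psi_N(a)=\E G_L\bigl(\sqrt{a/V_N}\,\Pi B+B-\Pi B\bigr),\qquad \Psi(a)=\E G_L(\sqrt a\,B).
\end{equation}
The two arguments of $G_L$ differ by
\[
\sqrt a\,(V_N^{-1/2}-1)\,\Pi B+(1-\sqrt a)(B-\Pi B).
\]
We have $\|\Pi B\|_*\le2\sup|B|$, $\E\|B-\Pi B\|_*\le CN^{-1/2}$, and $\E(V_N^{-1/2}-1)^2\le C/N$ for $N\ge4$. This gives the bound on $\Psi_N-\Psi$, which is trivial for $N<4$. The other assertions follow at once from \eqref{Psi}.
\end{proof}

\begin{theorem}[Exact $L^p$ error and error probabilities for the spatial estimator]\label{thm:space}
\
\begin{itemize}
\item[(i)] For $p>0$, the moment $\E|\es-\eps|^p$ is finite if and only if $d_N>2p$, and
\[
\lim_{N\to\infty}N^{p/2}\,\E|\es-\eps|^p=(\sqrt2\,\eps)^pm_p .
\]
\item[(ii)] Uniformly for $a$ in compact subsets of $(0,\infty)$,
\[
\PP(\eps/\es\in\mathcal T_a)=\Psi(a)\,\PP(V_N\in\mathcal T_a)\bigl(1+O(N^{-1/2})\bigr).
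\]
\item[(iii)] For fixed $a\ne1$,
\[
\PP(\eps/\es\in\mathcal T_a)\sim\frac{a^{(d_N-N)/2}\,\Psi(a)}{|a-1|\sqrt{\pi N}}\;e^{-NI(a)} .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) The moment equals $\eps^p\E[|V_N^{-1}-1|^p\Psi_N(V_N)]$. Since $\Psi_N$ is bounded, continuous and positive at $0$, it is finite exactly when $\E V_N^{-p}$ is, that is, when $d_N>2p$. The variables $\sqrt N(V_N^{-1}-1)$ converge in law to $\mathcal N(0,2)$ and are eventually bounded in each $L^q$. The variables $\Psi_N(V_N)$ are bounded and tend to $1$ in probability. The limit follows.

(ii) By Proposition~\ref{prop:chi},
\[
\frac{\PP(\eps/\es\in\mathcal T_a)}{\PP(V_N\in\mathcal T_a)}=\E[\Psi_N(V_N)\mid V_N\in\mathcal T_a].
\]
This differs from $\Psi(a)$ by at most $CN^{-1/2}+C\,\E[\,|V_N-a|\mid V_N\in\mathcal T_a]$. For $N\ge3$ the density of $V_N$ is log-concave. Hence $\E[V_N-a\mid V_N\ge a]$ is nonincreasing in $a$ and $\E[a-V_N\mid V_N\le a]$ is nondecreasing. At $a=1$ both are $O(N^{-1/2})$. Finally, $\Psi$ is bounded below on compact sets.

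(iii) By Stirling's formula, the density of $V_N$ at $y$ is
\[
(1+o(1))\sqrt{N/4\pi}\;y^{(d_N-N)/2-1}e^{-NI(y)},
\]
where $o(1)$ does not depend on $y$. Integrate over $\mathcal T_a$ by Laplace's method, using $|I'(a)|=|a-1|/2a$, and apply (ii).
\end{proof}

\subsection{Temporal estimator}

Let $x\in\T$, $0<A_1<A_2\le T$, $\Delta=L/N$ and $t_i=A_1+i\Delta$. The estimator is
\[
\et=\frac{3L}{\pi T_{N,x}},\qquad T_{N,x}=\sum_{i=0}^{N-1}\bigl(u(t_{i+1},x)-u(t_i,x)\bigr)^4 .
\]
Its behavior is governed by the correlation function of fractional Gaussian noise of index $1/4$,
\[
\rho(j)=\tfrac12\bigl(|j+1|^{1/2}+|j-1|^{1/2}-2|j|^{1/2}\bigr),\qquad\sum_{j\in\mathbb Z}|\rho(j)|=2,
\]
through the constants
\[
v=\sum_{j\in\mathbb Z}\bigl(72\rho(j)^2+24\rho(j)^4\bigr),\qquad\sigma^2=\frac v9,\qquad
\kappa=\sup_{|c|_{4/3}=1}\ \sum_{i,j}\rho(i-j)c_ic_j .
\]
The supremum is over finitely supported sequences. Young's inequality gives $\kappa\le|\rho|_2\approx1.086$. Testing with multiples of $(1,-\delta,0,\dots)$ for small $\delta$ gives $\kappa>1$. Numerically $\sigma^2\approx12.14$. This is the variance known from the linear theory \cite{BT,CH}; the constant stated in \cite{CNT} corresponds to the term $j=0$ alone.

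Define
\[
\xi_i=(\pi\eps/\Delta)^{1/4}\bigl(X(t_{i+1},x)-X(t_i,x)\bigr),\qquad F=\sum_{i=0}^{N-1}\xi_i^4 .
\]
Let $F^u$ be the same expression with $u$ in place of $X$, so that
\begin{equation}\label{Fu}
\eps/\et=F^u/(3N).
\end{equation}
Let $\Gamma$ be the covariance matrix of $\xi$, and let $\Gamma^0=(\rho(i-j))_{0\le i,j<N}$. The following lemma is proved in Appendix~A.

\begin{lemma}\label{lem:cov}
Uniformly in $i,j,N$ and $(s,y)\in[0,T]\times\T$,
\[
|\Gamma_{ij}-\rho(i-j)|\le CN^{-3/2},\qquad\det\Gamma\ge2^{-N/2},\qquad|\E[X(s,y)\xi_i]|\le CN^{-1/4}.
\]
The covariance matrix $\Sigma_\eps$ of $(X(t_i,x))_{0\le i\le N}$ is invertible, and $\Sigma_{\eps'}\le(1+|\eps-\eps'|/\eps')^2\,\Sigma_\eps$ for all $\eps,\eps'>0$.
\end{lemma}

It follows that the absolute row sums of $\Gamma$ are bounded, and that $\|\Gamma-\Gamma^0\|\le CN^{-1/2}$ in operator norm. By Wick's formula,
\begin{equation}\label{meanvar}
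\E F=3N+o(1),\qquad\Var F=\sum_{i,j}\bigl(72\,\Gamma_{ii}\Gamma_{jj}\Gamma_{ij}^2+24\,\Gamma_{ij}^4\bigr)\sim vN .
\end{equation}
By duality and the inequality $|c|\le|c|_{4/3}$,
\begin{equation}\label{kappa}
\|\Gamma^{1/2}\|_{\ell^2\to\ell^4}^2=\sup_{|c|_{4/3}=1}\langle c,\Gamma c\rangle\longrightarrow\kappa .
\end{equation}
From now on $Z=\Gamma^{-1/2}\xi$, and gradients are taken with respect to $Z$.

For $M\ge1$, let $g_M$ be the even $C^1$ function that equals $z^4$ on $[-M,M]$ and is affine on $[M,\infty)$. With $y_i=(|\xi_i|-M)_+$ we have $F=F_M+R_M$, where
\begin{equation}\label{split}
F_M=\sum_ig_M(\xi_i),\qquad R_M=\sum_i\bigl(y_i^4+4My_i^3+6M^2y_i^2\bigr).
\end{equation}
Both are even convex $C^1$ functions of $Z$. A bar denotes centering under $\PP$. Put
\[
\Lambda(\theta)=\log\E e^{\theta\bar F_M},\qquad dQ_\theta=e^{\theta\bar F_M-\Lambda(\theta)}\,d\gamma_N ,
\]
and write $\E_\theta$ and $\Var_\theta$ for the mean and variance under $Q_\theta$. The next lemma is proved in Appendix~B.

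\begin{lemma}\label{lem:tilt}
We have $\E R_M+\E|\nabla R_M|^2\le CNe^{-cM^2}$. If $M=M_N\to\infty$ and $\theta=\theta_N$ satisfies $M^8\theta\to0$, then:
\begin{itemize}
\item[(a)] $\Lambda(\theta)$ and $H(Q_\theta|\gamma_N)$ are both $(1+o(1))\,vN\theta^2/2$;
\item[(b)] $\E_\theta\bar F_M=(1+o(1))\,vN\theta$ and $\Var_\theta F_M\le CN$;
\item[(c)] $Q_\theta$ is symmetric and is the image of $\gamma_N$ under a $(1+o(1))$-Lipschitz map. In particular, for large $N$, $Q_\theta(|\langle e,Z\rangle|\ge r)\le2e^{-r^2/4}$ for all unit vectors $e$ and all $r>0$.
\end{itemize}
\end{lemma}

We start with the upper tail of the quartic variation. An excess can be spread over all the increments or concentrated on a few neighboring ones, and the rate is obtained by optimizing over the division. The same form of rate appears for independent summands in \cite{Nag,BKLP}.

\begin{proposition}[Upper tail of the quartic variation]\label{prop:upper}
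If $z=z_N$ satisfies $z/\sqrt N\to\infty$ and $z=O(N)$, then
\[
-\log\PP(F^u\ge3N+z)\sim\mathcal I_N(z):=\min_{0\le s\le z}\Bigl\{\frac{(z-s)^2}{2vN}+\frac{\sqrt s}{2\kappa}\Bigr\}.
\]
\end{proposition}

\begin{proof}
Let $M=\log N$ and $b=\min(z^2/N,\sqrt z)$. Then $b\to\infty$, $\E F_M=3N+o(1)$, and
\[
cb\le\mathcal I_N(z)\le Cb,\qquad b\le zN^{-1/3},\qquad\mathcal I_N(\lambda z)\ge\lambda^2\mathcal I_N(z)\quad(0<\lambda\le1).
\]
Call a probability negligible if its logarithm divided by $b$ tends to $-\infty$. By Corollary~\ref{cor:transfer} it suffices to treat $F$, provided the lower bound is proved on $\{\|X\|_6\le K\}$.

\emph{Upper bound.} Let $0\le\theta\le N^{-1/4}$. By Lemma~\ref{lem:tilt}(c), $Q_\theta(y\ne0)\le2Ne^{-cM^2}\to0$. So $|y|$ and $|y|_4$ have median zero under $Q_\theta$. As functions of $Z$ they are Lipschitz, with constants $C$ and $\sqrt\kappa+o(1)$ by \eqref{kappa}. Now (G1) and Lemma~\ref{lem:tilt}(c) give
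\begin{equation}\label{spike}
Q_\theta(|y|_4^4\ge s)\le\exp\Bigl(-(1-o(1))\frac{\sqrt s}{2\kappa}\Bigr),\qquad s\ge0 .
\end{equation}
They also show that $\PP(|y|^2>b\log N)\le e^{-cb\log N}$, which is negligible. Outside this last event, \eqref{split} gives
\[
R_M\le|y|_4^4+Cb^{3/2}\log^3N=|y|_4^4+o(z).
\]

Fix an integer $n\ge3$. It remains to bound the probability that $\bar F_M+|y|_4^4\ge(1-1/n)z$. Put $z'=(1-2/n)z$. The event is contained in the union of $\{|y|_4^4\ge z'\}$ and the events
\[
E_j=\{\bar F_M\ge a_j,\ |y|_4^4\ge s_j\},\qquad s_j=jz/n,\quad a_j=z'-s_j,\quad0\le j\le n-3 .
\]
By \eqref{spike} with $\theta=0$, the first has probability at most $e^{-(1-o(1))\mathcal I_N(z')}$. For $E_j$ take $\theta=\min(a_j/(vN),N^{-1/4})$. Then
\begin{align*}
\PP(E_j)&\le e^{-\theta a_j+\Lambda(\theta)}\,Q_\theta(|y|_4^4\ge s_j)\\
&\le\exp\Bigl(-\theta a_j+(1+o(1))\frac{vN\theta^2}2-(1-o(1))\frac{\sqrt{s_j}}{2\kappa}\Bigr).
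\end{align*}
If $\theta=a_j/(vN)$, this is at most $e^{-(1-o(1))\mathcal I_N(z')}$. Otherwise $vN\theta\le a_j$, and it is at most $e^{-\theta a_j/3}\le e^{-bN^{1/12}/(3n)}$, which is negligible. Since $\mathcal I_N(z')\ge(1-2/n)^2\mathcal I_N(z)$ and $n$ is arbitrary, the upper bound follows.

\emph{Lower bound.} Fix $\delta\in(0,1/2)$; constants may now depend on $\delta$. Choose a finitely supported sequence $(c_i)_{i\ge0}$, independent of $N$, with $|c|_{4/3}=1$ and $\langle c,\Gamma c\rangle\ge\kappa-\delta$ for large $N$. Put $e=\Gamma^{1/2}c/|\Gamma^{1/2}c|$ and $d=\Gamma^{1/2}e$. Then
\[
|d|_4\ge\langle c,d\rangle\ge\sqrt{\kappa-\delta},\qquad|d|_1\le C .
\]
Let $s$ attain the minimum in $\mathcal I_N(z)$, and set
\[
\theta=\frac{(1+\delta)(z-s)}{vN},\qquad\lambda=\frac{((1+\delta)s)^{1/4}}{\sqrt{\kappa-\delta}} .
\]
Since $N\theta^2\le C\mathcal I_N(z)\le C\sqrt N$, Lemma~\ref{lem:tilt} applies. Let $Q$ be the probability measure whose density with respect to $\PP$ is a function of $Z$, and under which $Z'=Z-\lambda e$ has law $Q_\theta$. As $Q_\theta$ is centered,
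\[
H(Q|\PP)=H(Q_\theta|\gamma_N)+\frac{\lambda^2}2\le\Bigl(\frac{(1+\delta)^2}{1-\delta}+o(1)\Bigr)\mathcal I_N(z).
\]

Write $\xi=\xi'+\lambda d$ with $\xi'=\Gamma^{1/2}Z'$, and expand $F$. By Lemma~\ref{lem:tilt}(c) and $|d|_1\le C$, the mixed terms have $L^1(Q)$ norm at most $C(1+\lambda^3)=o(z)$. Next, $\lambda^4|d|_4^4\ge(1+\delta)s$. By Lemma~\ref{lem:tilt}(b),
\[
\sum_i(\xi_i')^4\ge\sum_ig_M(\xi_i')=3N+(1+\delta)(z-s)+o(z)\quad\text{in $Q$-probability}.
\]
Therefore $Q(F\ge3N+z)\to1$.

To control the whole field, write $X=X^\perp+\langle\alpha,Z\rangle$, where $\alpha(t,y)=\E[X(t,y)Z]$ and $X^\perp$ is independent of $Z$. The law of $X^\perp$ is the same under $Q$ and $\PP$. We have $|\alpha|\le C$, and Lemma~\ref{lem:cov} gives $|\langle\alpha,\lambda e\rangle|\le C\lambda N^{-1/4}\le C$. With Lemma~\ref{lem:tilt}(c), this yields $\E_Q\|X\|_6^6\le C$. So there is $K$ such that, for large $N$,
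\[
Q(F\ge3N+z,\ \|X\|_6\le K)\ge1-\delta .
\]
Apply \eqref{entropy} and Corollary~\ref{cor:transfer}, and then let $\delta\downarrow0$ and $q\downarrow1$.
\end{proof}

For the lower tail, let $(\zeta_i)$ be a centered stationary Gaussian sequence with covariance $\rho$. For $a>0$ set
\[
\pi_n(a)=\PP\Bigl(\sum_{i=0}^{n-1}\zeta_i^4\le3an\Bigr),\qquad J(a)=\inf_{n\ge1}\Bigl(-\frac1n\log\pi_n(a)\Bigr).
\]
The use of a correlation inequality to discard a dependent perturbation is borrowed from small ball theory \cite{Li}.

\begin{proposition}[Lower tail of the quartic variation]\label{prop:lower}
\
\begin{itemize}
\item[(a)] If $z/\sqrt N\to\infty$ and $z/N\to0$, then $-\log\PP(F^u\le3N-z)\sim z^2/(2vN)$.
\item[(b)] The function $J$ is finite, convex and continuous on $(0,\infty)$, and positive on $(0,1)$. For $a\in(0,1)$, $-\log\PP(F^u\le3aN)\sim NJ(a)$.
\end{itemize}
\end{proposition}

\begin{proof}
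(a) Let $M=(N/z)^{1/16}$. For fixed $\lambda>0$,
\begin{equation}\label{mdp}
-\log\PP(\bar F_M\le-\lambda z)\sim\lambda^2z^2/(2vN).
\end{equation}
Indeed, by Lemma~\ref{lem:tilt}, Chernoff's bound with $\theta=-\lambda z/(vN)$ gives one inequality. The other follows from \eqref{entropy} applied to $Q_\theta$, with $\theta=-\lambda'z/(vN)$ and $\lambda'\downarrow\lambda$.

Fix $\delta\in(0,1)$. By \eqref{convex} and Lemma~\ref{lem:tilt},
\[
\PP(\bar F\le-z)\le\PP\bigl(\bar F_M\le-(1-\delta)z\bigr)+\exp\bigl(-c\delta^2e^{cM^2}z^2/N\bigr),
\]
and the last term is negligible at speed $z^2/N$. In the other direction, (G4) gives
\[
\PP(\bar F\le-z,\ \|X\|_6\le K)\ge\PP\bigl(\bar F_M\le-(1+\delta)z\bigr)\,\PP(\bar R_M\le\delta z)\,\PP(\|X\|_6\le K).
\]
The second factor tends to $1$, since $\Var R_M\le CN$ by the Poincar\'e inequality. The third is a positive constant. Now use \eqref{mdp}, \eqref{meanvar} and Corollary~\ref{cor:transfer}, and let $\delta\downarrow0$.

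(b) By (G4) and stationarity,
\[
\pi_{n+m}\Bigl(\frac{na+ma'}{n+m}\Bigr)\ge\pi_n(a)\,\pi_m(a').
\]
With $a=a'$, Fekete's lemma gives $-n^{-1}\log\pi_n(a)\to J(a)<\infty$. With $n=m$, we see that $J$ is midpoint convex. Being monotone, it is convex and continuous. Inequality \eqref{convex} gives $J(a)\ge c(1-a)^2$ for $a<1$.

Realize $(\zeta_i)_{i<N}$ as $(\Gamma^0)^{1/2}Z$. Since $\|\Gamma^{1/2}-(\Gamma^0)^{1/2}\|\le\|\Gamma-\Gamma^0\|^{1/2}\le CN^{-1/4}$, we have $\E|\xi-\zeta|_4^4\le C$. Choose $K$, independent of $N$, so that the symmetric convex event $\{|\xi-\zeta|_4\le K,\ \|X\|_6\le K\}$ has probability at least $1/2$. With $r=(3aN)^{1/4}$, two applications of (G4) give
\[
\tfrac12\PP(|\zeta|_4\le r-K)\le\PP(|\xi|_4\le r,\ \|X\|_6\le K)\le\PP(|\xi|_4\le r)\le2\,\PP(|\zeta|_4\le r+K).
\]
By continuity of $J$, both extreme terms are $e^{-NJ(a)+o(N)}$. Corollary~\ref{cor:transfer} concludes the proof.
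\end{proof}

\begin{theorem}[Exact $L^p$ error and error probabilities for the temporal estimator]\label{thm:time}
\
\begin{itemize}
\item[(i)] The variable $\sqrt N(\et-\eps)$ converges in law to $\mathcal N(0,\sigma^2\eps^2)$, and for every $p>0$,
\[
\lim_{N\to\infty}N^{p/2}\,\E|\et-\eps|^p=(\sigma\eps)^pm_p .
\]
\item[(ii)] If $r_N$ is bounded and $\sqrt N\,r_N\to\infty$, then
\[
-\log\PP\Bigl(\et\le\frac\eps{1+r_N}\Bigr)\sim\min_{0\le s\le r_N}\Bigl\{\frac{N(r_N-s)^2}{2\sigma^2}+\frac{\sqrt{3Ns}}{2\kappa}\Bigr\}.
\]
\item[(iii)] If $r_N\to r\in[0,1)$ and $\sqrt N\,r_N\to\infty$, then
\[
-\log\PP\Bigl(\et\ge\frac\eps{1-r_N}\Bigr)\sim
\begin{cases}Nr_N^2/(2\sigma^2),&r=0,\\ NJ(1-r),&r>0.\end{cases}
\]
\end{itemize}
\end{theorem}

\begin{proof}
In view of \eqref{Fu}, parts (ii) and (iii) follow from Propositions~\ref{prop:upper} and~\ref{prop:lower} with $z=3Nr_N$. When $r>0$ in (iii), we also use monotonicity and the continuity of $J$.

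For (i), take $M=\log N$. Lemma~\ref{lem:tilt} gives $\E R_M\to0$ and $\Lambda(\theta/\sqrt N)\to v\theta^2/2$ for each $\theta\in\R$. So $(F-3N)/\sqrt N$ converges in law to $\mathcal N(0,v)$.

Let $h\in L^2([0,T]\times\T)$. Under the density $\exp(W(h)-\|h\|_2^2/2)$, the vector $\xi$ is shifted by $d_i=\E[\xi_iW(h)]$, and $|d|\le C\|h\|_2$. This changes $F$ by a quantity bounded in $L^1$. Indeed,
\[
\E\Bigl(\sum_i\xi_i^3d_i\Bigr)^2\le C\sum_{i,j}|\Gamma_{ij}d_id_j|\le C|d|^2,
\]
and the other terms contain at least two factors $d_i$. Hence the same limit law holds under each of these densities. Their linear span is dense in $L^1(\sigma(W))$, so it also holds under $D\,d\PP$. Thus $U_N=\eps/\et$ satisfies $\sqrt N(U_N-1)\to\mathcal N(0,\sigma^2)$ in law.

Since $\et-\eps=\eps(1-U_N)/U_N$, it remains to prove uniform integrability. By hypercontractivity, \eqref{meanvar} and $D\in L^2$, the sequence $\sqrt N(U_N-1)$ is bounded in every $L^q$. For the denominator, note that $F\le3aN$ implies $|\xi|^2\le N\sqrt{3a}$. By Lemma~\ref{lem:cov}, the density of $\xi$ is at most $C^N$. The formula for the volume of a ball then gives $\PP(F\le3aN)\le(Ca)^{N/4}$. By Corollary~\ref{cor:transfer}, $\PP(U_N\le a)\le C(Ca)^{N/8}$ for all $a>0$. Hence $\sup_{N\ge16q}\E U_N^{-q}<\infty$ for every $q\ge1$, and (i) follows.
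\end{proof}

\begin{remark}[The transition at $N^{-1/3}$]
Let $r_N=\lambda N^{-1/3}$ and $c_0=\sqrt3\,\sigma^2/(2\kappa)$. The minimum in (ii) is attained at $s=0$ if and only if $\lambda\le s/2+c_0s^{-1/2}$ for all $s>0$, that is,
\[
\lambda\le\tfrac32\,c_0^{2/3}.
\]
This is the exact range in which the Gaussian approximation gives the right exponent for underestimation. For $r_N\gg N^{-1/3}$ the exponent is $(1+o(1))\sqrt{3Nr_N}/(2\kappa)$. Independent increments would give the same expression with $\kappa=1$.
\end{remark}

\subsection{Optimal error exponents}

Call a sequence of positive estimators consistent if it converges in probability to the true diffusivity, whatever its value. We show that $\es$ has the best possible exponent among such sequences. The lower bounds follow Bahadur's change of measure argument \cite{Bah}.

By Theorem~\ref{thm:time}(ii), $\et$ has exponent zero on one side, so the temporal scheme calls for another estimator. With $\mathbf d=(u(t_{i+1},x)-u(t_i,x))_{0\le i<N}$, define
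\[
\widetilde\eps_{N,x}=\frac{LN}{\pi\,\bigl\langle\mathbf d,(\Gamma^0+N^{-1/4}\,\mathrm{Id})^{-1}\mathbf d\bigr\rangle^2}.
\]

\begin{theorem}[Optimal exponents]\label{thm:opt}
Let $a>0$, $a\ne1$.
\begin{itemize}
\item[(i)] Every consistent estimator $e_N$ based on $(u(t,x_i))_{0\le i\le N}$ satisfies
\[
\liminf_{N\to\infty}\frac1N\log\PP(\eps/e_N\in\mathcal T_a)\ge-I(a).
\]
For $e_N=\es$ the limit exists and equals $-I(a)$.
\item[(ii)] Every consistent estimator $e_N$ based on $(u(t_i,x))_{0\le i\le N}$ satisfies
\[
\liminf_{N\to\infty}\frac1N\log\PP(\eps/e_N\in\mathcal T_a)\ge-I(\sqrt a).
\]
The estimator $\widetilde\eps_{N,x}$ is consistent, and for it the limit exists and equals $-I(\sqrt a)$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $a'$ in the interior of $\mathcal T_a$ and put $\eps'=\eps/a'$. When the diffusivity is $\eps'$, the event $\{\eps/e_N\in\mathcal T_a\}$ has probability tending to $1$. It suffices to prove the lower bounds with $a'$ in place of $a$ on the right-hand side.

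(i) The sampling points cut $\T$ into $d_N+1$ arcs. For a vector $y$ of values at these points, let $\mathcal Q(y)$ be the sum over the arcs of the squared increment divided by the length. By Proposition~\ref{prop:density}, the sample has Lebesgue density
\[
C_N\,\eps^{d_N/2}e^{-\eps\mathcal Q(y)}\,\bar k_\eps(y),\qquad\bar k_\eps(y)=c_\eps\,\mu_\eps(k\omega\mid y),
\]
where $C_N$ does not depend on $\eps$. Given $y$, a loop under $\mu_\eps$ is the linear interpolation of $y$ plus independent Brownian bridges. Jensen's inequality therefore gives $\bar k_\eps(y)\ge c_K>0$ when $|y|_\infty\le K$, uniformly in $N$. Also $\bar k_{\eps'}\le C$.

Fix $\delta>0$ and consider
\[
E=\bigl\{\eps/e_N\in\mathcal T_a,\ |y|_\infty\le K,\ |\mathcal Q(y)/N-1/(2\eps')|\le\delta\bigr\}.
\]
When $|y|_\infty\le K$ we have $\mathcal Q=NS_{N,t}/L+O(K^2)$. So by Theorem~\ref{thm:space}, $E$ has probability at least $1/2$ under $\eps'$, if $K$ and then $N$ are large. On $E$, the ratio of the densities for $\eps$ and $\eps'$ is at least $c\exp(-NI(a')-|\eps-\eps'|\delta N)$. Letting $\delta\downarrow0$ gives the lower bound. Equality for $\es$ follows from Theorem~\ref{thm:space}(iii).

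(ii) Since $\det\Gamma\ge2^{-N/2}$ and $\|\Gamma\|\le C$, at most $CN/\log N$ eigenvalues of $\Gamma$ are smaller than $N^{-1/8}$. Let $\mathcal V$ be the span of the remaining eigenvectors.

Let $Q$ have a density with respect to $\PP$ that is a function of $(X(t_i,x))_i$ and that gives this vector the law $\mathcal N(0,\Sigma_{\eps'})$. Then $H(Q|\PP)=\sum_jI(\tau_j)$, where the $\tau_j$ are the eigenvalues of $\Sigma_\eps^{-1}\Sigma_{\eps'}$. By Lemma~\ref{lem:cov} they lie in $[1/C,C]$. By the same lemma, uniformly in $c\in\mathcal V\setminus\{0\}$, the ratio of the variances of $\langle c,\xi\rangle$ under $Q$ and under $\PP$ is $\sqrt{a'}\,(1+O(N^{-3/8}))$. The min--max principle shows that all but $o(N)$ of the $\tau_j$ have this form. Hence
\[
H(Q|\PP)=NI(\sqrt{a'})+o(N).
\]

Evaluate $e_N$ on the sample of $X$. The density in Proposition~\ref{prop:girsanov} for $\eps'$ is strictly positive and independent of $N$, so $Q(\eps/e_N\in\mathcal T_a)\to1$. Regressing $X(s,y)$ on the sample and using $\Sigma_{\eps'}\le C\Sigma_\eps$ shows that $X(s,y)$ is a centered Gaussian variable with bounded variance under $Q$. Thus $\E_Q\|X\|_6^6\le C$. Apply \eqref{entropy} to $\{\eps/e_N\in\mathcal T_a,\ \|X\|_6\le K\}$ and use Corollary~\ref{cor:transfer}. Letting $K\to\infty$ and $q\downarrow1$ gives the lower bound.

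Finally, let $\eta=N^{-1/4}$. Evaluated on $X$, the statistic $(\eps/\widetilde\eps_{N,x})^{1/2}$ equals $\langle Z,AZ\rangle/N$, where $A=\Gamma^{1/2}(\Gamma^0+\eta)^{-1}\Gamma^{1/2}$. For large $N$ we have $\Gamma\le\Gamma^0+\eta\le\Gamma+2\eta$, and therefore
\[
\Gamma(\Gamma+2\eta)^{-1}\le A\le\mathrm{Id}.
\]
So the eigenvalues of $A$ lie in $[0,1]$, and all but $o(N)$ of them are at least $1-2N^{-1/8}$. Hence
\[
\frac1N\log\E e^{\theta\langle Z,AZ\rangle}\longrightarrow-\frac12\log(1-2\theta),\qquad\theta<\frac12 .
\]
Chernoff's bound gives $\PP(\langle Z,AZ\rangle/N\in\mathcal T_{\sqrt a})\le e^{-NI(\sqrt a)+o(N)}$. Corollary~\ref{cor:transfer} carries this bound over to $u$. This proves consistency and the matching upper bound.
\end{proof}

\begin{remark}
By the Borel--Cantelli lemma, Theorems~\ref{thm:space} and~\ref{thm:time} contain the strong consistency statements of \cite{COT}, for every continuous $u_0$. The $L^p$ bounds require negative moments of the variations, which are not established in \cite{COT} and are supplied above. The tail results in time are logarithmic. We have not determined their prefactors, nor closed forms for $\kappa$ and $J$.
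\end{remark}

\section{Appendix: proofs of the Gaussian estimates}

\section*{Appendix A: proof of Lemma~\ref{lem:cov}}

By the semigroup property,
\begin{equation}\label{cov}
\E[X(t,x)X(s,y)]=\frac12\int_{|t-s|}^{t+s}p_{\eps r}(x-y)\,dr .
\end{equation}
The function $p_{\eps r}(0)-(4\pi\eps r)^{-1/2}$ extends smoothly to $r=0$, where it vanishes with all its derivatives. So for $y=x$ and $s,t\in[A_1,A_2]$, the covariance \eqref{cov} is $-\frac12\sqrt{|t-s|/(\pi\eps)}$ plus a smooth function of $(s,t)$. Take rectangular increments and multiply by $\sqrt{\pi\eps/\Delta}$. The first term gives $\rho(i-j)$, and the second gives $O(\Delta^{3/2})$.

The conditional variance of $\xi_i$ given the noise up to time $t_i$ is
\[
\sqrt{\frac{\pi\eps}\Delta}\int_0^\Delta p_{2\eps r}(0)\,dr\ge\sqrt{\frac{\pi\eps}\Delta}\int_0^\Delta\frac{dr}{\sqrt{8\pi\eps r}}=\frac1{\sqrt2}.
\]
The determinant of $\Gamma$ is the product of the conditional variances of $\xi_i$ given $\xi_0,\dots,\xi_{i-1}$. Hence $\det\Gamma\ge2^{-N/2}$. Since $\Var X(t_0,x)>0$, the same argument shows that $\Sigma_\eps$ is invertible.

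When $t$ moves from $t_i$ to $t_{i+1}$, each endpoint of the integral in \eqref{cov} moves by at most $\Delta$. As $p_{\eps r}\le Cr^{-1/2}$ for $r\le2T$, the covariance changes by $O(\sqrt\Delta)$. This gives $|\E[X(s,y)\xi_i]|\le CN^{-1/4}$.

For the last assertion, let $(\varphi_j)$ be a real orthonormal eigenbasis of $-\partial_x^2$, with eigenvalues $\lambda_j$. Then
\[
\langle c,\Sigma_\eps c\rangle=\sum_j\varphi_j(x)^2\,\|h_{\eps\lambda_j}\|_{L^2(0,T)}^2,\qquad
h_\lambda(s)=\sum_ic_ie^{-\lambda(t_i-s)}\mathbf 1_{\{s<t_i\}} .
\]
For $\lambda,\lambda'>0$, direct integration gives
\[
h_{\lambda'}(s)=h_\lambda(s)+(\lambda-\lambda')\int_s^Te^{-\lambda'(r-s)}h_\lambda(r)\,dr .
\]
By Young's inequality, $\|h_{\lambda'}\|\le(1+|\lambda-\lambda'|/\lambda')\|h_\lambda\|$. Apply this with $\lambda=\eps\lambda_j$ and $\lambda'=\eps'\lambda_j$. The term with $\lambda_j=0$ does not depend on the diffusivity. \qed

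\section*{Appendix B: proof of Lemma~\ref{lem:tilt}}

Since $\|\Gamma\|\le C$, we have $R_M+|\nabla R_M|^2\le C\sum_i\xi_i^6\mathbf 1_{\{|\xi_i|>M\}}$. This gives the first assertion. When $M\to\infty$, the Poincar\'e inequality yields $\Var R_M=o(N)$, so $\Var F_M\sim vN$ by \eqref{meanvar}.

From $|g_M'|\le4M^3$ and $0\le g_M''\le12M^2$, we see that $|\nabla F_M|\le CM^3\sqrt N$ and that $\nabla F_M$ is $CM^2$-Lipschitz. Put
\[
\tau(z)=\int_0^1\E\bigl\langle\nabla F_M(z),\nabla F_M(sz+\sqrt{1-s^2}\,Z)\bigr\rangle\,ds .
\]
Then $|\tau|\le CM^6N$, and $\tau$ is $CM^5\sqrt N$-Lipschitz. The Gaussian covariance identity \cite{Cha,NV} states that $\E[\bar F_M\,\varphi(F_M)]=\E[\tau(Z)\,\varphi'(F_M)]$ for $C^1$ functions $\varphi$ such that $\varphi'$ grows at most exponentially. As in \cite{NV}, we deduce that
\[
\E\tau=\Var F_M,\qquad\Lambda'(\theta)=\E_\theta\bar F_M=\theta\,\E_\theta\tau .
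\]
Since $\Lambda\ge0$,
\[
H(Q_\theta|\gamma_N)=\theta\Lambda'(\theta)-\Lambda(\theta)\le CM^6N\theta^2 .
\]
Now (G2) and the Lipschitz bound on $\tau$ give $|\E_\theta\tau-\E\tau|\le CM^8N|\theta|$. Thus, for all real $\theta$,
\[
|\Lambda'(\theta)-\theta\Var F_M|\le CM^8N\theta^2 .
\]
This proves the formula for the mean in (b). Integrating it in $\theta$ proves (a).

The density of $Q_\theta$ is proportional to $e^{-U}$ with $U(z)=|z|^2/2-\theta F_M(z)$. The function $U$ is even, and $U(z)-(1-CM^2|\theta|)|z|^2/2$ is convex. So (c) follows from (G3) and (G1). The Poincar\'e inequality passes to Lipschitz images, and therefore
\[
\Var_\theta F_M\le C\,\E_\theta|\nabla F_M|^2\le C\sum_i\E_\theta\xi_i^6\le CN .
\]
This completes the proof of (b). \qed

\end{document}
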